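# The limits of MIP formulations for day-ahead electricity auctions with a uniform purchase price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madani and Van Vyve gave an exact MILP formulation of the European day-ahead auction with block bids and minimum income conditions. They left out the Italian PUN bids, which are cleared at a demand-weighted average of zonal prices. We determine how far their framework extends to these bids, for stepwise bid curves, linear networks and a strict merit order among PUN bids.

First, there is a two-period market, with one ramping limit or one curtailable block, that has no exact mixed-integer convex formulation of any size. Second, with $T$ coupled periods, accuracy $\varepsilon$ requires $\lfloor T/2\rfloor\log_2(1/\varepsilon)-O(T)$ integer variables in the worst case. A polynomial-size MILP attains this number up to an additive term independent of $\varepsilon$. Third, when the numbers of periods and locations are part of the input, PUN bids and line ramping make clearing hard even without non-convex bids. Any real algebraic number can be forced as an exact clearing price. Deciding whether a welfare level is attainable is $\exists\mathbb R$-complete. Finding any clearing solution is PPAD-hard for every fixed positive tolerance on the PUN equation.

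## 1 Introduction

### 1.1 Exact linearizations in day-ahead auctions

European market rules constrain products of prices and executed quantities. Madani and Van Vyve [1] showed that one such rule, the minimum income condition (MIC), is linear in the variables of a primal-dual formulation. The reason is that complementary slackness expresses the income of a bid as its surplus plus its declared cost. A similar identity had been used for strategic bidding by Ruiz and Conejo [2]. The resulting MILP covers hourly, block and MIC bids on an arbitrary linear network.

One product of the coupled European market is explicitly set aside in [1]: the PUN bid. It too gives a constraint on products of prices and quantities, so one may ask whether it too can be linearized.

### 1.2 PUN bids

A PUN bid is a demand bid whose limit price is compared with a national purchase price instead of the price of its own zone. In each period, payments at the national price must equal the value of the same quantities at zonal prices, up to a tolerance [3]. Italy cleared demand in this way until the end of 2024, and has since kept the average as a reference index [4].

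Sleisz and Raisz [5] treat the PUN equation through incomes. Savelli et al. [6, 7] give MILP models based on binary expansions. The closest work to ours is [7], which includes curtailable blocks and notes that the income-based approach does not extend to them. Its model has one binary expansion per PUN zone and period, and is exact up to the resolution of the market data. General discretization methods [8], applied to one product per period, use $T\log_2(1/\varepsilon)$ binary variables to leading order.

We know of no earlier proof that discretization is necessary for this market, nor of a lower bound on how much of it is needed.

### 1.3 Contribution and outline

Duality linearizes the total payment over a set of coupled periods, whereas the PUN rule constrains each period separately. All our results concern this difference.

Section 2 gives the model and a six-bid market whose only exact clearing solution is irrational.

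Section 3 counts integer variables. If the periods split into groups of sizes $T_1,T_2,\dots$ with no continuous coupling between groups, the worst-case coefficient of $\log_2(1/\varepsilon)$ is exactly $\sum_g\lfloor T_g/2\rfloor$ (Theorems 1 and 2). The lower bound uses the parity argument of Lubin, Vielma and Zadik [9]. The upper bound applies the identity behind [1, 2] to auxiliary primal and dual directions. For uncoupled periods it reduces to an income-based linearization, an idea for which we claim no novelty.

Section 4 shows that markets with PUN bids and ramping limits can simulate polynomial systems. This gives the complexity results (Theorem 3), by reduction from problems introduced in [10] and [11]. Simulating arithmetic gates by equilibrium conditions is a standard method, see [12]. What is new is that the clearing rules supply the gates.

## 2 Market clearing with PUN bids

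### 2.1 A toy example with irrational prices

There are two periods and two locations, N and S. A line from N to S carries flows $f_1,f_2\in[-30,30]$, with the ramping limit $|f_2-f_1|\le 10$. The bids are listed in Table 1. A price-taking bid has no limit price and is always fully executed.

| Bid | Period | Location | Power (MW) | Limit price |
|---|---|---|---|---|
| Sell | 1 | S | 50 | 0 |
| PUN | 1 | S | 10 | price-taking |
| PUN | 1 | N | 20 | 10 |
| Sell | 2 | N | 50 | 0 |
| PUN | 2 | N | 10 | price-taking |
| PUN | 2 | S | 20 | 20 |

*Table 1: A market without non-convex bids.*

Let $q_1,q_2$ be the executed powers of the two PUN bids with limit prices. Then $f_1=-q_1$ and $f_2=q_2$. Both sell bids are partially executed, so $\pi_{S,1}=\pi_{N,2}=0$.

The flows must maximize the congestion revenue $-\pi_{N,1}f_1+\pi_{S,2}f_2$. The capacity is slack, so a small constant of either sign can be added to both flows. Hence $\pi_{N,1}=\pi_{S,2}=:\pi$.

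With zero tolerance, the national prices are $p_t=\pi q_t/(10+q_t)$. Since $q_1+q_2\le10$, neither bid is fully executed, so $p_1\ge10$ and $p_2\ge20$. This forces $\pi,q_1,q_2>0$. It follows that the ramping limit binds and that $p_1=10$, $p_2=20$. Thus
$$q_1=\frac{100}{\pi-10},\qquad q_2=\frac{200}{\pi-20},\qquad q_1+q_2=10,\qquad \pi>20 .$$
The only solution is
$$\pi=30+10\sqrt3,\qquad q_1=20-10\sqrt3,\qquad q_2=10\sqrt3-10,$$
and it satisfies all the clearing rules. Its welfare, omitting price-taking bids, is $10q_1+20q_2=100\sqrt3$. No MILP with rational data has this optimal value.

### 2.2 Notation and clearing conditions

All data are rational. As in [1], a bid has a power $P$, positive for demand, and a limit price $\lambda$.

| Symbol | Meaning |
|---|---|
| $x\in[0,1]$ | executed fraction of a bid |
| $\pi_{l,t}$ | zonal price at location $l$ in period $t$ |
| $p_t$ | national price in period $t$ |
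| $K_t$ | PUN bids of period $t$; bid $k$ is located at $l(k)$ |
| $\tau\ge0$ | tolerance on the PUN equation |

A *clearing solution* consists of bid selections, execution levels, network variables and prices. Power must balance at every location and period, and the following rules must hold.

1. An hourly bid has a fraction $x$ maximizing $P(\lambda-\pi_{l,t})x$.
2. A block bid may be rejected. If selected, it makes no loss. A selected fill-or-kill block is fully executed. A selected curtailable block has an acceptance ratio that maximizes its surplus between its minimum ratio and 1.
3. A MIC bid may be rejected. If selected, its hourly suborders follow rule 1, and its income covers its declared fixed and variable costs.
4. The network variables maximize congestion revenue over a polytope.
5. A PUN bid has $x_k=1$ if $\lambda^k>p_t$, and $x_k=0$ if $\lambda^k<p_t$. The bids of $K_t$ have a strict merit order with non-increasing limit prices. A bid is executed only if its predecessors are fully executed.
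6. The *imbalance* of each period satisfies $|\kappa_t|\le\tau$, where
$$\kappa_t=\sum_{k\in K_t}P_kx_k\,(p_t-\pi_{l(k),t}).\tag{1}$$

All prices lie in a given interval $[-\bar\pi,\bar\pi]$. In our examples, $\bar\pi$ is large enough to contain every price we exhibit.

We write $\mathcal C(\tau)$ for the set of clearing solutions. Welfare is the sum of $\lambda Px$ over the bids that have a limit price.

Our examples use lossless lines, whose capacities and ramping limits may depend on the period. Such limits occur in [3] and fit the abstract network model of [1]. Each example has at most one PUN bid with a limit price per period, so tie-breaking plays no role in the lower bounds.

## 3 The number of integer variables

A *mixed-integer convex formulation* with $d$ integer variables describes a set
$$F=\{s:\ (s,s',\beta)\in\mathcal D\text{ for some real vector }s'\text{ and some }\beta\in\mathbb Z^d\},$$
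where $\mathcal D$ is any convex set. We call it *$\varepsilon$-accurate* for $\mathcal C(\tau)$ if $F\subseteq\mathcal C(\tau+\varepsilon)$ and every point of $\mathcal C(\tau)$ is within $\ell_\infty$-distance $\varepsilon$ of a point of $F$. This covers both relaxations and restrictions to a grid. The formulation is *exact* if $F=\mathcal C(\tau)$.

A *grouping* is a partition of the periods such that no curtailable block, network variable or network constraint involves two groups. Fill-or-kill blocks and MIC bids may span several groups. For group sizes $T_g$, put
$$m=\sum_g\lfloor T_g/2\rfloor .$$
Every market with $T$ periods has a grouping with $m=\lfloor T/2\rfloor$.

### 3.1 A lower bound

**Lemma 1.** *Let $X\subset\mathbb R^2$ be compact. If $|(q-q')(\rho-\rho')|\le\eta$ for all $(q,\rho),(q',\rho')\in X$, then $X$ has area at most $4\eta$.*

*Proof.* Take a leftmost and a rightmost point of $X$, at horizontal distance $\delta$. We may assume $\delta>0$. A point in the right half of the strip between them has its second coordinate within $2\eta/\delta$ of that of the leftmost point. This half therefore contributes area at most $(\delta/2)(4\eta/\delta)=2\eta$. The left half is symmetric. ∎

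**Theorem 1.** *Fix a rational $\tau\ge0$ and group sizes with $m\ge1$. There is a market with such a grouping, with three locations, one line, and only hourly and PUN bids, for which every $\varepsilon$-accurate mixed-integer convex formulation of $\mathcal C(\tau)$, for any $\varepsilon>0$, has*
$$d\ \ge\ m\log_2\frac1{96\,\varepsilon}.$$
*The same holds, with 192 in place of 96, for a market with two locations, no line and $m$ curtailable blocks. Neither market has an exact mixed-integer convex formulation.*

*Proof.* We first describe a market with two periods.

- A line from N to S has capacity 2 and ramping limit 1.
- In period 1, S has a sell bid of 2 MW and N has a PUN bid of 1 MW, both with limit price 0. In period 2, N and S exchange roles.
- An isolated location Z has, in each period, a price-taking PUN bid of 1 MW and a sell bid of 1 MW with limit price $-1-\tau$.

For $(q,\rho)\in[0,1]^2$, execute $q$ and $1-q$ of the two PUN bids with limit prices. Then $f_1=-q$ and $f_2=1-q$. Set
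$$p_1=p_2=\pi_{S,1}=\pi_{N,2}=0,\qquad \pi_{N,1}=\pi_{S,2}=\rho,$$
$$\pi_{Z,1}=-q\rho-\tau,\qquad \pi_{Z,2}=-(1-q)\rho-\tau .$$
The congestion revenue $\rho(f_2-f_1)$ is maximal, all bids follow their rules, and $\kappa_1=\kappa_2=\tau$. This is a point of $\mathcal C(\tau)$.

By (1), $\kappa_1=x(p_1-\pi_{N,1})+p_1-\pi_{Z,1}$, where $x$ is the executed fraction of the bid in N. The formula for $\kappa_2$ is analogous. At the midpoint of the points with parameters $(q,\rho)$ and $(q',\rho')$, these formulas give
$$\kappa_1=\tau+\tfrac14(q-q')(\rho-\rho'),\qquad \kappa_2=\tau-\tfrac14(q-q')(\rho-\rho').\tag{2}$$
Moving each coordinate of this midpoint by at most $\varepsilon$, with fractions staying in $[0,1]$, changes each imbalance by at most $5\varepsilon$. Indeed, the product changes by at most $3\varepsilon$ and the linear part by at most $2\varepsilon$.

Now place $m$ copies of this market in disjoint pairs of consecutive periods, each pair inside a group. Impose the ramping limit only within pairs, and leave the other periods empty. We obtain a point $s(\zeta)\in\mathcal C(\tau)$ for every $\zeta\in([0,1]^2)^m$.

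Given an $\varepsilon$-accurate formulation, choose for each $\zeta$ a point of $F$ within $\varepsilon$ of $s(\zeta)$, together with an integer vector $\beta(\zeta)$ representing it. Divide the parameters into at most $2^d$ classes according to $\beta(\zeta)$ modulo 2.

Two integer vectors from the same class have an integer midpoint. By convexity, the midpoint of the corresponding points lies in $F\subseteq\mathcal C(\tau+\varepsilon)$. Equation (2) then gives $|(q-q')(\rho-\rho')|\le24\varepsilon$ in every copy.

Each class is contained in the product of the closures of its $m$ planar projections. By Lemma 1, this product has volume at most $(96\varepsilon)^m$. The classes cover a cube of volume 1, so $2^d(96\varepsilon)^m\ge1$.

For the second market, delete S and the line, and keep Z unchanged. In each pair of periods, N has a PUN bid of 1 MW with limit price 0 in both periods. Its only supply is a curtailable block selling 1 MW in both periods, with limit price $1/2$ and minimum ratio $1/2$.

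For $(q,\rho)\in[\frac12,1]\times[0,1]$, execute the block and these two bids at level $q$. Use national prices 0, prices $\rho$ and $1-\rho$ in N, and prices $-q\rho-\tau$ and $-q(1-\rho)-\tau$ in Z. The block is at the money, the point lies in $\mathcal C(\tau)$, and (2) holds again. The same argument gives $2^d(96\varepsilon)^m\ge2^{-m}$.

Finally, an exact formulation would be $\varepsilon$-accurate for every $\varepsilon>0$, contradicting these bounds. ∎

### 3.2 A matching primal-dual formulation

Consider any market of Section 2.2. Introduce binary variables for the selection of block and MIC bids. Further binary variables label the PUN bids of each period: in merit order, some are *full*, then at most one is *marginal*, and the rest are *rejected*.

Full bids have $x_k=1$ and $p_t\le\lambda^k$. A marginal bid has $p_t=\lambda^k$. Rejected bids have $x_k=0$ and $p_t\ge\lambda^k$. Price-taking PUN bids count as full. Rule 5 holds exactly when such labels exist.

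Let $q_t$, $\lambda_t$ and $\rho_t$ be the executed power, limit price and zonal price of the marginal bid. All three are zero if there is no such bid. If $D_{l,t}$ is the volume of the full bids at $(l,t)$, then
$$\kappa_t=\sum_lD_{l,t}(p_t-\pi_{l,t})+\lambda_tq_t-q_t\rho_t.\tag{3}$$

Collect the continuous variables of the non-PUN bids and of the network in a vector $w$. It ranges over a polytope $Gw\le h$, where $h$ is affine in the selections. Its declared value is $c^\top w$ and its vector of net withdrawals is $Ew$.

The optimality requirements in rules 1–4 say that $w$ maximizes $c^\top w-\pi^\top Ew$. With binary variables selecting a set $\alpha$ of rows, this becomes
$$Gw\le h,\quad G_\alpha w=h_\alpha,\quad \mu\ge0,\quad G_\alpha^\top\mu+E^\top\pi=c.\tag{4}$$
The balance equations and the marginal zonal prices are
$$Ew+b+Hq=0,\qquad \rho=H^\top\pi.\tag{5}$$
Here $b$ contains the withdrawals fixed by the binary variables. Column $t$ of $H$ is the unit vector of the marginal bid's location and period, or zero if there is none. Both $b$ and $H$ are affine in the binary variables.

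The no-loss condition of a selected block is linear in $\pi$. For a suborder of a selected MIC bid, multiplying its equation in (4) by $x$ gives
$$-P\pi_{l,t}x=\mu^+-P\lambda x,$$
where $\mu^+$ is the multiplier of its upper bound. The income condition is therefore linear too. This is the identity behind [1, Lemma 3].

Once the binary variables are fixed, the only nonlinear terms left are the products $q_t\rho_t$. We now express all of them using only $m$ distinct factors.

Let $\theta_1,\dots,\theta_m$ be a list in which each $\theta_j$ is either a price $\rho_{s(j)}$ or a quantity $q_{s(j)}$. Write $\mathbf e_t$ for the unit vectors of $\mathbb R^T$. For each period $t$, consider two linear systems with their own unknowns:
$$G_\alpha\omega=0,\quad E\omega+H\xi=0,\quad q_t\mathbf e_t=\xi+\sum_jr_{tj}\mathbf e_{s(j)},\tag{P$_t$}$$
$$G_\alpha^\top\nu+E^\top\psi=0,\quad \rho_t\mathbf e_t=H^\top\psi+\sum_jr_{tj}\mathbf e_{s(j)}.\tag{D$_t$}$$
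In (P$_t$), require $r_{tj}=0$ whenever $\theta_j$ is a quantity, and put $L_t=-c^\top\omega$. In (D$_t$), require $r_{tj}=0$ whenever $\theta_j$ is a price, and put $L_t=h_\alpha^\top\nu-b^\top\psi$.

**Lemma 2.** *Assume (4) and (5).*

*(i) Every solution of (P$_t$) or (D$_t$) satisfies*
$$q_t\rho_t=L_t+\sum_{j=1}^mr_{tj}\theta_j.\tag{6}$$

*(ii) The list can be chosen so that, for every $t$, one of the two systems is solvable.*

*Proof.* (i) For (P$_t$), we have
$$\rho^\top\xi=-\pi^\top E\omega=-c^\top\omega+\mu^\top G_\alpha\omega=L_t.$$
Taking the inner product of its last equation with $\rho$ gives (6). For (D$_t$), we have
$$\psi^\top Hq=-\psi^\top Ew-b^\top\psi=\nu^\top G_\alpha w-b^\top\psi=L_t.$$
Taking the inner product of its last equation with $q$ gives (6).

(ii) Let $U$ be the space of vectors $\xi$ for which the first two equations of (P$_t$) have a solution $\omega$. By the solvability criterion for linear equations,
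$$U^\perp=\{H^\top\psi:\ G_\alpha^\top\nu+E^\top\psi=0\text{ for some }\nu\}.$$
The matrices $G,E,H$ are block diagonal with respect to the grouping. Hence $U=\bigoplus_gU_g$ with $U_g\subseteq\mathbb R^{T_g}$, and $U^\perp=\bigoplus_gU_g^\perp$.

In each group, one of $U_g$ and $U_g^\perp$ has codimension at most $\lfloor T_g/2\rfloor$. Complete a basis of that space with at most $\lfloor T_g/2\rfloor$ unit vectors $\mathbf e_s$. If the space is $U_g$, put the corresponding $\rho_s$ on the list. Then (P$_t$) is solvable for every $t$ in the group. Otherwise list the corresponding $q_s$, which makes (D$_t$) solvable. Pad the list to length $m$ if necessary. ∎

**Theorem 2.** *Given a market of Section 2.2, a grouping, and rationals $\tau\ge0$ and $0<\varepsilon\le1$, one can construct in polynomial time a MILP describing a set $F$ with*
$$\mathcal C(\tau)\subseteq F\subseteq\mathcal C(\tau+\varepsilon).$$
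*Its number of integer variables is at most $m\log_2(1/\varepsilon)$ plus a polynomial in the encoding size of the market. If $m=0$, the MILP can be taken exact.*

*Proof.* Use the conditions above. Add binary variables that choose the list and, for each $t$, which of (P$_t$) and (D$_t$) is imposed. By Lemma 2(ii), this excludes no clearing solution.

The vectors $w,q,\pi,p$ are bounded. For $\mu$ and the unknowns of the chosen systems, we may take basic solutions. Their coefficient matrices consist of input data and entries $0,\pm1$. Cramer's rule therefore gives a computable bound $M\ge1$ on all these variables, with $\log M$ polynomial in the size of the market. Impose this bound.

Products of binary variables with a bounded continuous variable have standard exact linearizations, as do constraints switched on by binary variables. Neither needs further integer variables. After substituting (6) into (3), only the products $r_{tj}\theta_j$ remain. If $m=0$ there are none, and $|\kappa_t|\le\tau$ completes an exact MILP.

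Otherwise let $J=\lceil\log_2(4mM^2/\varepsilon)\rceil$, and impose
$$\hat\theta_j=-M+2M\sum_{i=1}^J2^{-i}\beta_{ji},\qquad \beta_{ji}\in\{0,1\},\qquad 0\le\theta_j-\hat\theta_j\le2^{1-J}M.$$
Every $\theta_j\in[-M,M]$ admits such digits.

Let $\hat\kappa_t$ be the imbalance with $\hat\theta_j$ in place of $\theta_j$ in (6). It can be linearized exactly, and
$$|\kappa_t-\hat\kappa_t|\le mM^22^{1-J}\le\varepsilon/2.$$
The constraints $|\hat\kappa_t|\le\tau+\varepsilon/2$ give both inclusions. Only the $mJ$ digits depend on $\varepsilon$. ∎

## 4 Complexity without non-convex bids

Call a market *simple* if it has only hourly and PUN bids, possibly price-taking, and its network is a forest of lossless lines with capacities and ramping limits. Without PUN bids, such a market is cleared by linear programming.

### 4.1 Markets that solve equations

**Lemma 3.** *Let $\tau\ge0$ be rational. For each $t=1,\dots,T$, take an index $v(t)\in\{1,\dots,n\}$, a rational $\Lambda_t\ge1$, and a rational affine function $a_t$ that is non-negative on $[0,1]^n$. One can construct in polynomial time a simple market, with designated zonal prices $1+z_v$ and executed powers $q_t$, that has the following properties.*

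*The projection of $\mathcal C(\tau)$ on $(z,q)$ is the set of $z\in[0,1]^n$ and $q\ge0$ such that*
$$0\le\Phi_t\le2\tau,\quad\text{where }\Phi_t=q_t(z_{v(t)}+\Lambda_t)-a_t(z),\tag{7}$$
$$Q_v<1\Rightarrow z_v=0,\quad Q_v>1\Rightarrow z_v=1,\quad\text{where }Q_v=\sum_{t:\,v(t)=v}q_t.\tag{8}$$
*For a constant $C_0$ computed with the market, the welfare of each clearing solution is*
$$C_0+\sum_vz_v-\sum_t\big(a_t(z)+\Phi_t\big).\tag{9}$$

*Proof.* See Section 6. ∎

Write $[y]=\min(1,\max(0,y))$. A *gate system* is a system
$$z_v=\big[z_v+A_v(z)-B_v(z)z_v\big],\qquad v=1,\dots,n,\tag{10}$$
where $A_v,B_v$ are rational affine functions. By Brouwer's theorem, it has a solution in $[0,1]^n$.

**Lemma 4.** *Take a gate system, a rational affine function $g$, and a rational $\tau\ge0$. Let $\Gamma>0$ be rational, with $\Gamma\ge2(|A_v|+|B_v|)$ on $[0,1]^n$ for all $v$. One can construct in polynomial time a simple market, with designated prices $1+z_v$, and a constant $C$ such that:*

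*(I) Every solution of (10) arises from a point of $\mathcal C(\tau)$ with welfare $C+g(z)$.*

*(II) At every point of $\mathcal C(\tau)$, the vector $z$ solves (10) with each $A_v$ replaced by $A_v+e_v$, for some $e\in[0,10\Gamma\tau]^n$. The welfare is at most $C+g(z)$, and equality implies $e=0$.*

*Proof.* Apply Lemma 3, assigning periods $2v-1$ and $2v$ to variable $v$, with
$$\Lambda_{2v-1}=1,\qquad a_{2v-1}=\frac{z_v+1}2+\frac{A_v+B_v}\Gamma,$$
$$\Lambda_{2v}=2,\qquad a_{2v}=\frac{z_v+2}2-\frac{A_v+2B_v}\Gamma .$$
Both functions are non-negative on the cube. Substituting $q_t=(a_t+\Phi_t)/(z_v+\Lambda_t)$ gives
$$\Gamma(z_v+1)(z_v+2)(Q_v-1)=A_v-B_vz_v+e_v,$$
where
$$e_v=\Gamma\big((z_v+2)\Phi_{2v-1}+(z_v+1)\Phi_{2v}\big)\in[0,10\Gamma\tau].$$
For $z_v\in[0,1]$, the equation $z_v=[z_v+y]$ says exactly that $y<0$ implies $z_v=0$ and $y>0$ implies $z_v=1$. So (8) is equivalent to the perturbed equation (10).

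To set the welfare, add a variable $z_{n+1}$ with one period, $\Lambda_{2n+1}=1$ and
$$a_{2n+1}=C_1+\sum_{v\le n}z_v-\sum_{t\le2n}a_t-g.$$
Choose $C_1$ so that $a_{2n+1}\ge3$ on the cube. Then $Q_{n+1}\ge3/2$, and (8) for this variable says only that $z_{n+1}=1$. By (9), the welfare is $C+g(z)-\sum_t\Phi_t$, with $C=C_0+1-C_1$.

This proves (II). For (I), take all $\Phi_t=0$. ∎

Gate systems can evaluate polynomials. The choice $A_v=B_v=0$ leaves $z_v$ free in $[0,1]$. If $B_v>0$ and $A_v/B_v\in[0,1]$, equation (10) is equivalent to $z_v=A_v/B_v$. Given variables $y,y'\in[0,1]$, three gates thus impose
$$u=\frac1{1+y'},\qquad u'=\frac y{2u},\qquad u''=2u'-y=yy'.\tag{11}$$
All three values lie in $[0,1]$. By repetition, any monomial becomes a variable, and any rational polynomial becomes an affine function of the variables.

### 4.2 Algebraic prices and hardness

We use two known results.

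**ETR-INV** asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. It is complete for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals [10, Theorem 7].

**Pure-Circuit** asks for values in $\{0,1,\bot\}$ on a set of nodes, each of which is the output of exactly one gate. There are two types of gate.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [11, Theorem 2.1].

**Theorem 3.** *For simple markets with arbitrarily many periods and locations, the following hold.*

*(a) For every real algebraic number $\gamma$, there is a market with $\mathcal C(0)\ne\emptyset$ in which a designated zonal price equals $\gamma$ throughout $\mathcal C(0)$.*

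*(b) For every fixed rational $\tau\ge0$, deciding whether some point of $\mathcal C(\tau)$ has welfare at least a given rational is $\exists\mathbb R$-complete.*

*(c) For every fixed rational $\tau>0$, finding a point of $\mathcal C(\tau)$ is PPAD-hard, even when one is guaranteed to exist.*

*Proof.* (a) Let $\phi$ be the minimal polynomial of $\gamma$. Choose rationals $r$ and $0<\delta\le1$ such that $\gamma$ is interior to $[r,r+\delta]$ and is the only root of $\phi$ there. The root is simple. Hence, for a suitable sign, $R(y)=\pm\phi(r+\delta y)$ is positive on $[0,y^*)$ and negative on $(y^*,1]$, where $y^*=(\gamma-r)/\delta$.

Using (11), impose $y=[y+R(y)]$. Its only solution is $y^*$. Add a gate imposing $z=\delta y$, and apply Lemma 4 with $\tau=0$. The price $1+z$ is forced to equal $1+\gamma-r$. Finally, add $r-1$ to every limit price. Since the lines are lossless, this shifts all clearing prices by $r-1$.

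(b) With the multipliers of (4), the clearing rules form a polynomial-size Boolean combination of polynomial inequalities. So the problem belongs to $\exists\mathbb R$.

Given an ETR-INV instance, write its variables as $(1+3y_i)/2$ with $y_i\in[0,1]$. Let $R(y)$ be the sum of the squared residuals of its equations, scaled to take values in $[0,1]$ on the cube. It has degree at most four. Build a gate system of polynomial size in which the $y_i$ are free and $z_{\rm out}=R(y)$. Apply Lemma 4 with $g=-z_{\rm out}$.

If the instance is solvable, (I) gives a clearing solution with welfare $C$. Conversely, by (II), welfare at least $C$ forces $z_{\rm out}=0$ and $e=0$. All gates then hold exactly, so $R(y)=0$.

(c) Given a Pure-Circuit instance, introduce one variable per node, with $B_v=1$. For the output of a NOR gate with inputs $u,u'$, take $A_v=3-4z_u-4z_{u'}$. For the two outputs of a PURIFY gate with input $u$, take $4z_u-1$ and $4z_u-2$.

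Apply Lemma 4 with $g=0$, $\Gamma=12$ and tolerance $\tau_0=1/480$. By (I) and Brouwer's theorem, a clearing solution exists. By (II), every clearing solution satisfies $z_v=[A_v+e_v]$ with $0\le e_v\le1/4$.

Read $z_v\le1/4$ as 0, read $z_v\ge3/4$ as 1, and read other values as $\bot$. A node then has value 0 whenever $A_v\le0$, and value 1 whenever $A_v\ge1$.

At a NOR gate, two inputs of value 0 give $A_v\ge1$, and an input of value 1 gives $A_v\le0$. At a PURIFY gate, an input of value 0 or 1 is copied to both outputs. Moreover, $z_u\ge1/2$ gives the first output value 1, and $z_u\le1/2$ gives the second output value 0. Every clearing solution therefore solves the instance.

To obtain tolerance $\tau$, multiply all volumes, capacities and ramping limits by $\tau/\tau_0$. This scales the imbalances and leaves the prices unchanged. ∎

Feasibility of a rational MILP is in NP. By (b), unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time procedure converts every such market into a MILP with the same optimal value, whatever variables it uses. In contrast, Theorem 2 puts the welfare decision problem in NP when $m=0$.

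## 5 Conclusions

The framework of [1] extends exactly to PUN bids when periods are linked only by fill-or-kill blocks and income conditions. One ramping limit or one curtailable block can rule out every exact mixed-integer convex formulation, even with a tolerance on the PUN equation. For approximate formulations, the worst-case cost is $\sum_g\lfloor T_g/2\rfloor$ integer variables per bit of accuracy.

These are worst-case results. The examples of Theorem 1 use price and volume indeterminacy, and Theorem 3 needs a growing number of periods and locations. The formulation of Theorem 2 uses auxiliary binary variables and large constants, and we make no claim about its speed in practice.

## 6 Deferred proof

### 6.1 Proof of Lemma 3

The market has periods $0,1,\dots,T$. Period 0 has no PUN bids.

To *pin* a location at price $\lambda$ in a period, give it a buy bid and a sell bid with that limit price. Each has a volume larger than the total capacity of the incident lines plus the local PUN volume. Balance forces the zonal price to equal $\lambda$, and at that price any possible net withdrawal can be balanced. Bids pinning a price at zero contribute no welfare.

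**Pools.** For each $v$, create a location, called pool $v$. Pin it at zero in periods $1,\dots,T$. In period 0, give it a buy bid at price 1, a sell bid at price 2, and a price-taking hourly bid specified below. The first two have volumes larger than the incident capacities plus the price-taking volume. Balance forces the price in period 0 to be $1+z_v$ with $z_v\in[0,1]$.

**Connectors.** A connector $(v,t,\sigma)$, with $\sigma=\pm1$, consists of two new locations $X,Y$ and two lines.

- The line from pool $v$ to $X$ has no ramping limit, and has zero capacity outside period 0.
- The line from $X$ to $Y$ has ramping limit 1 and flows $f_0,\dots,f_T$.

The *terminal* is $Y$ if $\sigma=1$, and $X$ if $\sigma=-1$. In period $t$, the terminal has just one bid, a PUN bid of some volume $P$. In period 0, $X$ has no bids. In all other cases, $X$ and $Y$ are pinned at zero. All non-zero capacities of the two lines exceed $P+T$ in both directions.

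Let $d$ be the executed power of the terminal's bid. Balance gives $f_t=\sigma d$, so $|f_s|\le P+T$ for all $s$. In period 0 the first line also carries $f_0$. It is uncongested, so $\pi_{X,0}=1+z_v$.

If $\pi$ is the terminal's price in period $t$, the revenue of the second line is
$$-(1+z_v)f_0+\sigma\pi f_t.$$
A small constant of either sign can be added to all its flows, so optimality requires $\sigma\pi=1+z_v$. The revenue is then $(1+z_v)(f_t-f_0)$, which is maximal exactly when $f_t-f_0=t$. Hence
$$\pi=\sigma(1+z_v),\qquad f_0=\sigma d-t.\tag{12}$$
Conversely, for any $d\in[0,P]$, these prices and the flows $f_s=f_0+\min(s,t)$ satisfy the balance and network conditions of the connector.

**The PUN bids of period $t$.** Put $\lambda_t=1-\Lambda_t$. There are three kinds of PUN bids.

- One bid has limit price $\lambda_t$ and volume larger than $\max_{[0,1]^n}a_t+2\tau$. It sits at the terminal of a connector $(v(t),t,1)$. Its executed power is $q_t$.
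- For each non-zero term $\chi z_u$ of $-a_t$, a price-taking bid of volume $|\chi|$ sits at the terminal of a new connector $(u,t,\operatorname{sign}\chi)$.
- Two price-taking bids, of volumes $D^+,D^->0$, sit at two new isolated locations. These are pinned at $\lambda_t+1$ and $\lambda_t-1$ in period $t$, and at zero otherwise.

Consider the sum $\sum_{k\in K_t}P_kx_k(\pi_{l(k),t}-\lambda_t)$. By (12), the first bid contributes $q_t(z_{v(t)}+\Lambda_t)$. The second kind contributes $-a_t(z)$ plus a constant, and the third contributes $D^+-D^-$. Choose $D^\pm$ so that the sum is $\Phi_t-\tau$. Equation (1) becomes
$$\Big(\sum_{k\in K_t}P_kx_k\Big)(p_t-\lambda_t)=\kappa_t+\Phi_t-\tau,\tag{13}$$
where the first factor is positive.

If $q_t>0$, then $p_t\le\lambda_t$, and (13) gives $\Phi_t\le2\tau$. If $q_t=0$, then $\Phi_t=-a_t(z)\le0$. In both cases $q_t\le a_t(z)+2\tau$, so the bid is not fully executed. Hence $p_t\ge\lambda_t$, and (13) gives $\Phi_t\ge0$. This proves (7).

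**Balance at the pools.** By (12), the connectors withdraw $Q_v$ plus a known constant from pool $v$ in period 0. Choose the pool's price-taking bid so that, including it, the net withdrawal is $Q_v-1$.

The bids at prices 1 and 2 must then buy the net amount $1-Q_v$. They can buy a positive net amount only if $z_v=0$, and sell a positive net amount only if $z_v=1$. This proves (8).

**Converse.** Let $(z,q)$ satisfy (7) and (8). Then each $q_t$ is below the volume of its bid. Take the prices and flows described above, and set $p_t=\lambda_t$ for $t\ge1$. The pools balance by (8), and the pinning bids balance the other locations. By (13), $\kappa_t=\tau-\Phi_t\in[-\tau,\tau]$. We obtain a point of $\mathcal C(\tau)$.

**Welfare.** The isolated locations contribute a constant. Pool $v$ contributes $(1+z_v)(1-Q_v)$, and the PUN bids contribute $\sum_t\lambda_tq_t$. Up to that constant, the welfare is
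$$\sum_v(1+z_v)(1-Q_v)+\sum_t(1-\Lambda_t)q_t=n+\sum_vz_v-\sum_tq_t(z_{v(t)}+\Lambda_t),$$
which gives (9). The network is a forest, and all its data and bids are computable in polynomial time. ∎

## References

[1] M. Madani and M. Van Vyve. A MIP framework for non-convex uniform price day-ahead electricity auctions. arXiv:1410.4468.

[2] C. Ruiz and A. J. Conejo. Pool strategy of a producer with endogenous formation of locational marginal prices. *IEEE Transactions on Power Systems* 24, 2009.

[3] *EUPHEMIA Public Description: Single Price Coupling Algorithm.* October 2020.

[4] Gestore dei Mercati Energetici. *Technical Rule no. 25 MPE: PUN Index GME.* December 2024.

[5] Á. Sleisz and D. Raisz. Integrated mathematical model for uniform purchase prices on multi-zonal power exchanges. *Electric Power Systems Research* 147, 2017.

[6] I. Savelli, A. Giannitrapani, S. Paoletti and A. Vicino. An optimization model for the electricity market clearing problem with uniform purchase price and zonal selling prices. *IEEE Transactions on Power Systems* 33, 2018.

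[7] I. Savelli, B. Cornélusse, A. Giannitrapani, S. Paoletti and A. Vicino. A new approach to electricity market clearing with uniform purchase price and curtailable block orders. *Applied Energy* 226, 2018. arXiv:1711.07731.

[8] B. Beach, R. Burlacu, A. Bärmann, L. Hager and R. Hildebrand. Enhancements of discretization approaches for non-convex mixed-integer quadratically constraint quadratic programming, Parts I and II. arXiv:2211.00876 and arXiv:2302.01164.

[9] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research* 47, 2022. arXiv:1706.05135.

[10] M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *STOC*, 2018. arXiv:1704.06969.

[11] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[12] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39, 2010.
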